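# An order-optimal fluctuation bound for an inertial double proximal gradient method with linesearch, with application to data classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kesornprom and Cholamjiak proved that their inertial double proximal forward-backward method (IDFB) for convex minimization converges weakly in Hilbert spaces when the inertial parameters are summable and the stepsizes stay away from zero. We make this convergence quantitative, under weaker hypotheses. Suppose that a minimizer exists, the gradient is uniformly continuous on bounded sets, and the upper limit of the inertial parameters is below an explicit positive threshold. Then the iterates converge weakly to a minimizer, and their component along any unit vector changes by $\varepsilon$ or more at most $C^2R^2/\varepsilon^2$ times. Here $R$ is the initial distance to the solution set, and $C$ depends only on the parameters of the method. An infinite-dimensional example with zero inertia shows that the order $\varepsilon^{-2}$ is optimal. For FISTA with an $\mathcal L$-Lipschitz gradient and stepsize $1/\mathcal L$, we obtain the bound $14R^2/\varepsilon^2$.

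*Keywords:* Minimization problem, proximal method, linesearch rule, inertial method, weak convergence, jump inequality.

*2020 MSC:* 65K05, 90C25, 47J26.

## 1. Introduction

Many models in data analysis lead to the problem
$$\min_{a\in\mathcal H}F(a),\qquad F=p+q, \tag{1.1}$$
on a real Hilbert space $\mathcal H$, with $p$ convex and differentiable and $q$ proper, convex and lower semicontinuous. The forward-backward method iterates the map
$$T_\lambda x=\operatorname{prox}_{\lambda q}(x-\lambda\nabla p(x)).$$
When $\nabla p$ is $\mathcal L$-Lipschitz, Beck and Teboulle [5] accelerated it as follows.

**Method 1.1 (FISTA).** Take $a_0=a_1\in\mathcal H$ and, for $n\ge1$, compute
$$b_n=a_n+\theta_n(a_n-a_{n-1}),\qquad a_{n+1}=T_{1/\mathcal L}\,b_n,$$
where
$$\theta_n=\frac{\tau_{n-1}-1}{\tau_n},\qquad \tau_0=\tau_1=1,\qquad \tau_n=\frac{1+\sqrt{1+4\tau_{n-1}^2}}2\quad(n\ge2). \tag{1.2}$$

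Weak convergence of the FISTA iterates was settled in 2025 by the work of Jang and Ryu [12] and of Boţ, Fadili and Nguyen [8]. For gradients that are not Lipschitz, Bello Cruz and Nghia [6] and Salzo [20] proved weak convergence of non-inertial linesearch methods. Kesornprom and Cholamjiak [13] combined inertia with two forward-backward steps governed by a single linesearch (Method 3.1 below). Their main result [13, Theorem 3.1] gives weak convergence when $\sum\theta_n<\infty$ and the stepsizes satisfy $\inf\lambda_n>0$.

These statements about the iterates are qualitative. They cannot be upgraded to norm convergence, by the examples of Güler [10] for the proximal point method and of Bauschke and Tung [4] for FISTA.

The closest quantitative results known to us are of two kinds. Descent trajectories without inertia have finite length in $\mathbb R^d$, but the general bounds grow at least exponentially with $d$ [7, 11, 17]. Rates of metastability are known for Fejér monotone sequences under compactness assumptions [15, 19], and for Baillon's weak ergodic theorem through a quantitative form of weak compactness [14]. For martingales and linear ergodic averages one has more, namely variation inequalities and bounds on the number of fluctuations [3, 16]. We know of no dimension-free bound of this kind for (1.1), even for the proximal point method.

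Here we prove such a bound. Under conditions (A1)–(A4) below, which are weaker than those of [13], the IDFB iterates satisfy
$$\sum_{i=1}^N|\langle a_{n_i}-a_{n_{i-1}},v\rangle|\le C\,\operatorname{dist}(a_1,\operatorname{argmin}F)\,\|v\|\sqrt N \tag{1.3}$$
for every $v\in\mathcal H$ and all $n_0<\dots<n_N$, however far apart these indices are. The constant does not depend on $p$, $q$, the stepsizes or the dimension. Weak convergence is a consequence of (1.3). We also prove (1.3) for FISTA, and we show that the factor $\sqrt N$ is attained by an IDFB sequence with zero inertia. Finally, we bound the number of label reversals during the training of a classifier.

## 2. Preliminaries

We use two standard facts.

- $y=\operatorname{prox}_{\lambda q}(x)$ if and only if $x-y\in\lambda\partial q(y)$.
- The proximal operator is nonexpansive, and every minimizer of $F$ is a fixed point of $T_\lambda$.

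**Definition 2.1.** A *chain of length $N$* is a family of pairs of indices $(s_i,t_i)$ with
$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N.$$
Let $\{x_n\}\subset\mathcal H$, $v\in\mathcal H$ and $\varepsilon>0$. The *number of $\varepsilon$-jumps* $J_\varepsilon(\{x_n\},v)$ is the supremum of the lengths of chains with $|\langle x_{t_i}-x_{s_i},v\rangle|\ge\varepsilon$ for all $i$. We also put
$$V(\{x_n\})=\sup\frac1{\sqrt N}\sum_{i=1}^N|\langle x_{t_i}-x_{s_i},v\rangle|,$$
where the supremum runs over all chains of all lengths $N\ge1$ and all $\|v\|\le1$.

**Lemma 2.1.** *The functional $V$ is subadditive, and $V=V(\{x_n\})$ has the following properties.*

*(i) $V\le2\big(\sum_n\|x_n\|^2\big)^{1/2}$.*

*(ii) $J_\varepsilon(\{x_n\},v)\le V^2\|v\|^2/\varepsilon^2$. Conversely, if $J_\varepsilon(\{x_n\},v)\le B/\varepsilon^2$ for all $\varepsilon>0$ and all unit vectors $v$, then $V\le2\sqrt B$.*

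*(iii) If $V<\infty$, then $\{x_n\}$ converges weakly. For every chain, unit vector $v$ and $r>2$,*
$$\sum_i|\langle x_{t_i}-x_{s_i},v\rangle|^r\le V^r\sum_{k\ge1}k^{-r/2}.$$

*(iv) If $\mathcal H=\mathbb R^d$, every chain of length $N$ satisfies $\sum_i\|x_{t_i}-x_{s_i}\|\le V\sqrt{\pi dN/2}$.*

*Proof.* The $s_i$ are distinct, and so are the $t_i$. Hence (i) follows from the Cauchy–Schwarz inequality. Subadditivity and the first part of (ii) are immediate.

Suppose $J_\varepsilon\le B/\varepsilon^2$ for all $\varepsilon$. A subfamily of a chain is a chain, so the $k$-th largest of the numbers $|\langle x_{t_i}-x_{s_i},v\rangle|$ is at most $\sqrt{B/k}$. Summing gives the second part of (ii) and, with $B=V^2$, the inequality in (iii). If $V<\infty$, then $\{x_n\}$ is bounded and every sequence $\{\langle x_n,v\rangle\}$ is Cauchy by (ii). This gives weak convergence.

For (iv), let $v$ be a standard Gaussian vector and take expectations, using $\mathbb E|\langle x,v\rangle|=\sqrt{2/\pi}\,\|x\|$ and $\mathbb E\|v\|\le\sqrt d$. □

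The next estimate is standard; compare [6, 13].

**Lemma 2.2.** *If $x^+=T_\lambda x$ and $z\in\operatorname{dom}q$, then*
$$2\lambda(F(x^+)-F(z))\le\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2+2\lambda\langle\nabla p(x^+)-\nabla p(x),x^+-x\rangle.$$

*Proof.* The subgradient inequalities give
$$q(x^+)-q(z)\le\langle\lambda^{-1}(x-x^+)-\nabla p(x),x^+-z\rangle,$$
$$p(x^+)-p(z)\le\langle\nabla p(x^+),x^+-x\rangle+\langle\nabla p(x),x-z\rangle.$$
Add them, multiply by $2\lambda$ and expand $2\langle x-x^+,x^+-z\rangle$. □

## 3. Main results

### 3.1. The inertial double proximal forward-backward method (IDFB)

We study the method of [13] without modification.

**Method 3.1 (IDFB).**

**Initialization.** Choose $a_0=a_1\in\mathcal H$, $\gamma>0$, $\ell,\mu\in(0,1)$ and numbers $\theta_n\ge0$. For $n\ge1$, perform the following steps.

**Step 1.** Put $b_n=a_n+\theta_n(a_n-a_{n-1})$.

**Step 2.** Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ such that $b=b_n$, $c=T_\lambda b$ and $a=T_\lambda c$ satisfy
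$$\lambda\big(\langle\nabla p(a)-\nabla p(c),a-c\rangle+\langle\nabla p(c)-\nabla p(b),c-b\rangle\big)\le\frac{\mu^2+1}4\|a-c\|^2+\frac\mu{\mu+1}\|c-b\|^2. \tag{3.1}$$

**Step 3.** Put $c_n=T_{\lambda_n}b_n$ and $a_{n+1}=T_{\lambda_n}c_n$.

### 3.2. Convergence theorems

Our conditions are the following.

**(A1)** $\Omega=\operatorname{argmin}F\ne\emptyset$.

**(A2)** $p:\mathcal H\to\mathbb R$ is convex and differentiable, and $q$ is proper, convex and lower semicontinuous.

**(A3)** $\nabla p$ is uniformly continuous on bounded sets.

**(A4)** The number $\theta=\limsup_n\theta_n$ satisfies $\theta<1$ and
$$\theta(1+\theta)<\kappa(1-\theta)^2,\qquad\text{where }\ \kappa=\frac{1-\mu^2}{2+(1+\mu)^2}.$$

Conditions (A1)–(A3) are those of [13]. Condition (A4) holds whenever $\theta_n\to0$, and it also allows small constant inertia. Throughout, $a^*$ is the point of $\Omega$ nearest to $a_1$, and
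$$R=\|a_1-a^*\|,\qquad F^*=F(a^*),\qquad d_n=a_n-a_{n-1}.$$

The first lemma follows the argument of [6].

**Lemma 3.1.** *Assume (A1)–(A3). Let $\{x_j\}$ be bounded, let $0<h_j\to0$, and suppose that (3.1) fails for $b=x_j$, $\lambda=h_j$ and every $j$. Then every weak cluster point of $\{x_j\}$ lies in $\Omega$. Moreover, the linesearch always terminates.*

*Proof.* Put $x_j'=T_{h_j}x_j$ and $x_j''=T_{h_j}x_j'$. By (A3), $\nabla p$ is bounded on bounded sets. Since
$$\|T_hx-a^*\|\le\|x-a^*\|+h\|\nabla p(x)-\nabla p(a^*)\|,$$
the sequences $\{x_j'\}$ and $\{x_j''\}$ are bounded. Define $\rho_j,\omega_j\ge0$ by
$$\rho_j^2=\|x_j''-x_j'\|^2+\|x_j'-x_j\|^2,$$
$$\omega_j^2=\|\nabla p(x_j'')-\nabla p(x_j')\|^2+\|\nabla p(x_j')-\nabla p(x_j)\|^2.$$
Both coefficients on the right of (3.1) are at least $\mu/2$. The failure of (3.1) and the Cauchy–Schwarz inequality therefore give $\mu\rho_j\le2h_j\omega_j$. As $\{\omega_j\}$ is bounded, $\rho_j\to0$. Then $\omega_j\to0$ by (A3), and so $\rho_j/h_j\to0$. Consequently the vectors
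$$h_j^{-1}(x_j-x_j')+\nabla p(x_j')-\nabla p(x_j)\in\partial F(x_j')$$
tend to zero, and $F(x_j')\to F^*$. Weak lower semicontinuity of $F$ proves the first assertion.

If every trial step failed at some point $b$, it would follow that $b\in\Omega$. But at such a point (3.1) reads $0\le0$. □

The next lemma is the core of the paper. Its idea is simplest for a descent method. There the distance to each later iterate decreases, so the earlier increments have bounded total correlation with any difference of two later iterates. A signed sum of $N$ increments then has norm $O(\sqrt N)$, while $N$ jumps of size $\varepsilon$ force its norm to be at least $N\varepsilon$. This last comparison is the one in Novikoff's perceptron argument [18]. With inertia the function values need not decrease, and the argument has to be localized.

**Lemma 3.2.** *For $n\ge0$, let $y_n,m_n\in\mathcal H$, $f_n\in\mathbb R$ and $\sigma_n\ge0$, with $E=\sum_n\sigma_n<\infty$. Suppose that*

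*(a) $f_0\le f_n$ for all $n$;*

*(b) $\|y_n-m_n\|^2\le\sigma_n$ for all $n$;*

*(c) $\|y_n-m_k\|^2\le\|y_{n-1}-m_k\|^2+\sigma_n$ whenever $n\ge1$, $k\ge0$ and $f_k\le f_n$.*

*Then $V(\{y_n\})\le91\sqrt E$.*

*Proof.* Lowering $f_0$ preserves the hypotheses, so we assume $f_0<f_n$ for $n\ge1$. Write $\sigma[k,n]=\sum_{j=k}^n\sigma_j$, with empty sums equal to zero. By (b) and (c),
$$\|y_n-m_k\|^2\le\sigma[k,n]\qquad\text{if }k\le n\text{ and }f_k\le f_j\text{ for all }k<j\le n. \tag{3.2}$$

Fix a unit vector $v$ and a chain of $N\ge1$ pairs $(s,t)$ with $|\langle y_t-y_s,v\rangle|\ge\varepsilon$. Taking $k=0$ in (3.2) shows that $\varepsilon\le2\sqrt E$. Put $\delta=\varepsilon/16$. We shall prove
$$N\le8E/\delta^2=2048E/\varepsilon^2,$$
which suffices by Lemma 2.1(ii).

*Step 1: blocks and records.* Mark the index $n$ if
$$\lfloor\sigma[0,n]/\delta^2\rfloor>\lfloor\sigma[0,n-1]/\delta^2\rfloor.$$
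At most $E/\delta^2$ indices are marked. A *block* is either a single marked index or a maximal run of unmarked indices. The sum of $\sigma_n$ over such a run is at most $\delta^2$. The number $M$ of blocks satisfies
$$M\le2E/\delta^2+1\le3E/\delta^2.$$

Discard the pairs whose endpoints lie in different blocks. There are at most $M$ of them, and every remaining pair lies in an unmarked run.

For $n$ in an unmarked run $B$, let $\bar n$ be the last minimizer of $f$ on $B\cap[0,n]$. The map $n\mapsto\bar n$ is nondecreasing. By (3.2) and (b),
$$\|y_n-y_{\bar n}\|\le\|y_n-m_{\bar n}\|+\|m_{\bar n}-y_{\bar n}\|\le2\delta.$$
Replace every remaining pair $(s,t)$ by $(\bar s,\bar t)$, and call the new pair $(s,t)$ again. Then
$$|\langle y_t-y_s,v\rangle|\ge12\delta.$$
In particular $s<t$, so the new pairs form a chain. Every endpoint $n$ is now a *record*, meaning that $f_n\le f_j$ for all earlier $j$ in its block. Thus $f_t\le f_s$. No pair lies in the block of $0$, since $\bar n=0$ there.

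*Step 2: localization.* For a record $n\ge1$, let $n^-$ be the last index $j<n$ with $f_j<f_n$. It exists because $f_0<f_n$, and it lies in an earlier block than $n$. For every pair we have $t^-\le s^-$.

Discard the pairs for which $t^-$ and $s^-$ lie in different blocks. We claim that there are at most $M$ of them. Let $(s,t)$ be such a pair, and let $B$ be the block of $s^-$. Then $B$ lies strictly between $t^-$ and $t$, so $f_j\ge f_t$ on $B$. Suppose that a later pair has left endpoint $u\ge t$ with $u^-\in B$. Then $f_t\le f_{u^-}<f_u$, and hence $u^-<t<u$. This contradicts the definition of $u^-$. Distinct discarded pairs therefore have distinct blocks $B$, which proves the claim.

Let $(s_i,t_i)$, $1\le i\le K$, be the surviving pairs, so that $N\le K+2M$. Put $\nu_n=\sigma_n+2\delta^2$ if $n$ is the first index of a block, and $\nu_n=\sigma_n$ otherwise. Then $\sum_n\nu_n\le7E$. Define
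$$I_i=\{s_i^-,\dots,s_i\},\qquad E_i=\sum_{n\in I_i}\nu_n.$$
The set $I_i$ contains the first index of the block of $s_i$. Each of $\sigma[t_i^-,s_i^--1]$ and $\sigma[s_i+1,t_i]$ is at most $\delta^2$. Hence
$$E_i\ge\sigma[s_i^-,s_i]+2\delta^2\ge\sigma[t_i^-,t_i].$$
By (3.2) with $k=t_i^-$, all $y_n$ with $t_i^-\le n\le t_i$ lie in one ball of radius $\sqrt{E_i}$. Together with (b), this gives
$$\|y_{t_i}-y_{s_i}\|^2\le4E_i,\qquad\|y_{s_i^-}-z\|^2\le9E_i\quad\text{for }z\in\{m_{s_i},m_{t_i}\}. \tag{3.3}$$

*Step 3: almost orthogonality.* Put $D_i=\pm(y_{t_i}-y_{s_i})$ and $D_i'=\pm(m_{t_i}-m_{s_i})$, with a common sign chosen so that
$$\langle D_i,v\rangle\ge12\delta.$$
By (b), $\|D_i-D_i'\|\le2\delta$. Let
$$\pi_n(z)=\|y_{n-1}-z\|^2-\|y_n-z\|^2+\sigma_n.$$
For $s_i^-<n\le s_i$ we have $f_n\ge f_{s_i}\ge f_{t_i}$. So $\pi_n(m_{s_i})$ and $\pi_n(m_{t_i})$ are nonnegative by (c), and
$$2|\langle y_n-y_{n-1},D_i'\rangle|=|\pi_n(m_{t_i})-\pi_n(m_{s_i})|\le\pi_n(m_{t_i})+\pi_n(m_{s_i}).$$
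By telescoping and (3.3), the sum of the right side over these $n$ is at most $20E_i$. If $j<i$ and $I_j\cap I_i\ne\emptyset$, then $s_i^-\le s_j<t_j\le s_i$. The intervals $(s_j,t_j]$ are disjoint, so
$$\|D_i\|^2+2\sum_{j<i,\ I_j\cap I_i\ne\emptyset}|\langle D_j,D_i'\rangle|\le24E_i. \tag{3.4}$$

*Step 4: counting.* Let $w_i(n)=1/E_i$ for $n\in I_i$, and $w_i(n)=0$ otherwise. Then
$$\sum_n\nu_nw_i(n)=1,\qquad\sum_n\nu_nw_i(n)w_j(n)\le1/E_i,$$
and the second sum vanishes when $I_i\cap I_j=\emptyset$.

Fix $n$ and abbreviate $w_i=w_i(n)$. Put
$$S_k=\sum_{i\le k}w_iD_i,\qquad S=\max_{0\le k\le K}\|S_k\|,\qquad W(n)=\sum_iw_i,$$
$$Q(n)=\sum_iw_i^2\|D_i\|^2+2\sum_{j<i}w_iw_j|\langle D_j,D_i'\rangle|.$$
We have $12\delta W(n)\le\langle S_K,v\rangle\le S$. For every $k$,
$$\begin{aligned}\|S_k\|^2&=\sum_{i\le k}\Big(w_i^2\|D_i\|^2+2w_i\langle S_{i-1},D_i'\rangle+2w_i\langle S_{i-1},D_i-D_i'\rangle\Big)\\&\le Q(n)+4\delta W(n)S\le Q(n)+\tfrac13S^2.\end{aligned}$$
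Thus $96\delta^2W(n)^2\le\frac23S^2\le Q(n)$. By (3.4), $\sum_n\nu_nQ(n)\le24K$. The Cauchy–Schwarz inequality now gives
$$K^2=\Big(\sum_n\nu_nW(n)\Big)^2\le7E\sum_n\nu_nW(n)^2\le\frac{7EK}{4\delta^2}.$$
Therefore $N\le K+2M\le8E/\delta^2$. □

We can now prove the main result. The weights $\tau_n$ in its proof are those of Attouch and Cabot [2], and Step 2 is an energy estimate in the manner of Alvarez and Attouch [1].

**Theorem 3.1.** *Assume (A1)–(A4), and let $\{a_n\}$ be generated by Method 3.1. There is a constant $C$, depending only on $\mu$ and the sequence $\{\theta_n\}$, such that*
$$V(\{a_n\})\le CR. \tag{3.5}$$
*Moreover, $\{a_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Below, $C_1,C_2,C_3$ depend only on $\mu$ and $\{\theta_n\}$.

*Step 1: the basic inequality.* For $n\ge1$, put $m_n=(c_n+a_{n+1})/2$ and
$$r_n=\frac{1-\mu^2}2\|a_{n+1}-c_n\|^2+\frac{1-\mu}{1+\mu}\|c_n-b_n\|^2.$$
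Apply Lemma 2.2 at $b_n$ and at $c_n$, add, and use (3.1) and the convexity of $F$. For $z\in\operatorname{dom}q$ this gives
$$\|a_{n+1}-z\|^2+4\lambda_n(F(m_n)-F(z))+r_n\le\|b_n-z\|^2. \tag{3.6}$$
Since $\frac2{1-\mu^2}+\frac{1+\mu}{1-\mu}=\frac1\kappa$ and $a_{n+1}-b_n=d_{n+1}-\theta_nd_n$, we also have
$$r_n\ge\kappa\|d_{n+1}-\theta_nd_n\|^2\ge\kappa(1-\theta_n)\big(\|d_{n+1}\|^2-\theta_n\|d_n\|^2\big). \tag{3.7}$$

By (A4), there are $\bar\theta\in(0,1)$ and $n_0\ge1$ such that $\theta_n\le\bar\theta$ for $n\ge n_0$ and
$$\kappa_0:=\kappa(1-\bar\theta)-\frac{\bar\theta(1+\bar\theta)}{1-\bar\theta}>0.$$
For $n\ge0$, define
$$\tau_n=1+\sum_{j>n}\theta_{n+1}\cdots\theta_j,\qquad y_n=\tau_na_{n+1}-(\tau_n-1)a_n.$$
Then $\bar\tau=\sup_n\tau_n<\infty$, and $\tau_n\le1/(1-\bar\theta)$ for $n\ge n_0$. Also $y_0=a_1$. The relation $\tau_{n-1}=1+\theta_n\tau_n$ gives $y_{n-1}=\tau_nb_n-(\tau_n-1)a_n$. Apply the identity
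$$\|\tau x-(\tau-1)a-z\|^2=\tau\|x-z\|^2-(\tau-1)\|a-z\|^2+\tau(\tau-1)\|x-a\|^2$$
to $y_n$ and $y_{n-1}$. Then (3.6) becomes
$$\begin{aligned}&\|y_n-z\|^2+4\tau_n\lambda_n(F(m_n)-F(z))+\tau_nr_n\\&\qquad\le\|y_{n-1}-z\|^2+\tau_n(\tau_n-1)\big(\|d_{n+1}\|^2-\theta_n^2\|d_n\|^2\big).\end{aligned} \tag{3.8}$$

*Step 2: square summability.* Take $z=a^*$ in (3.8), insert (3.7) and sum. We obtain
$$\sum_{n=1}^k\big(A_n\|d_{n+1}\|^2-B_n\|d_n\|^2\big)\le R^2,$$
where
$$A_n=\tau_n[\kappa(1-\theta_n)-(\tau_n-1)],\qquad B_n=\tau_n\theta_n[\kappa(1-\theta_n)-(\tau_n-1)\theta_n].$$
For $n\ge n_0$ we have $A_n\ge\kappa_0$. Using $\tau_{n+1}\theta_{n+1}=\tau_n-1$, we also have, for these $n$,
$$A_n-B_{n+1}=\kappa(1-\theta_n)-(\tau_n-1)\big[1+\kappa\theta_n+(1-\kappa)\theta_{n+1}\big]\ge\kappa_0.$$
For the initial terms, (3.6) gives $\|a_{n+1}-a^*\|\le\|b_n-a^*\|$, so by induction $\|a_n-a^*\|\le R\prod_{1\le j<n}(1+2\theta_j)$. Since $d_1=0$, it follows that
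$$\sum_n\|d_{n+1}\|^2\le C_1R^2.$$
Summing (3.8) once more yields
$$\sum_{n\ge1}\big(4\lambda_n(F(m_n)-F^*)+r_n\big)\le C_2R^2. \tag{3.9}$$

*Step 3: the fluctuation bound.* Put $m_0=a^*$, $f_n=F(m_n)$, $\sigma_0=R^2$ and
$$\sigma_n=2\bar\tau^2\|d_{n+1}\|^2+\|a_{n+1}-c_n\|^2\qquad(n\ge1).$$
By Step 2, $E=\sum\sigma_n\le C_3R^2$. Hypothesis (a) of Lemma 3.2 is clear, and (c) follows from (3.8) with $z=m_k$. Hypothesis (b) holds because $\|y_0-m_0\|=R$ and
$$y_n-m_n=(\tau_n-1)d_{n+1}+\tfrac12(a_{n+1}-c_n)\qquad(n\ge1).$$
Thus $V(\{y_n\})\le91\sqrt E$. Since $\|y_n-a_{n+1}\|^2\le\sigma_n$ and $a_0=a_1$, Lemma 2.1(i) gives $V(\{a_n\})\le93\sqrt E$. This is (3.5).

*Step 4: the limit.* By Lemma 2.1(iii), $a_n\rightharpoonup\bar a$ for some $\bar a$. By Step 2, also $m_n\rightharpoonup\bar a$ and $b_n\rightharpoonup\bar a$.

If $\limsup\lambda_n>0$, then (3.9) gives $F(\bar a)\le\liminf F(m_n)=F^*$. If $\lambda_n\to0$, the trial step $\lambda_n/\ell$ was rejected at $b_n$ for all large $n$, and Lemma 3.1 gives $\bar a\in\Omega$. □

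Lemma 2.1 turns (3.5) into the following statements.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1:*

*(i) $J_\varepsilon(\{a_n\},v)\le C^2R^2\|v\|^2/\varepsilon^2$ for all $v\in\mathcal H$ and $\varepsilon>0$.*

*(ii) For every $r>2$, every unit vector $v$ and all $n_0<n_1<\cdots$,*
$$\sum_{i\ge1}|\langle a_{n_i}-a_{n_{i-1}},v\rangle|^r\le(CR)^r\sum_{k\ge1}k^{-r/2}.$$

*(iii) If $\mathcal H=\mathbb R^d$, every chain with $\|a_{t_i}-a_{s_i}\|\ge\varepsilon$ for all $i$ has length at most $\frac\pi2C^2dR^2/\varepsilon^2$.*

Condition (A4) excludes the parameters (1.2), which we treat next. Jang and Ryu [12] compare the energies attached to two minimizers; see also [8]. We compare the energies attached to two later iterates.

**Theorem 3.2.** *Assume (A1) and (A2), and let $\theta_n,\tau_n$ be given by (1.2). Let $a_0=a_1$ and $b_n=a_n+\theta_nd_n$, and suppose that*
$$2h_n(F(a_{n+1})-F(z))\le\|b_n-z\|^2-\|a_{n+1}-z\|^2\qquad(n\ge1,\ z\in\operatorname{dom}q), \tag{3.10}$$
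*where $h_1\ge h_2\ge\dots\ge h>0$. Then $\{a_n\}$ converges weakly to a point of $\Omega$, and*
$$V(\{a_n\})^2\le(12+2h_1/h)R^2.$$

*Proof.* Put $y_n=\tau_na_{n+1}-(\tau_n-1)a_n$. As before, $y_0=a_1$ and $y_{n-1}=\tau_nb_n-(\tau_n-1)a_n$. Let $e_0=0$ and $e_n=2h_n\tau_n^2(F(a_{n+1})-F^*)$ for $n\ge1$.

Apply (3.10) at the point $(1-1/\tau_n)a_n+z/\tau_n$ and multiply by $\tau_n^2$. Use the convexity of $F$, together with $\tau_1=1$ and $h_n(\tau_n^2-\tau_n)\le h_{n-1}\tau_{n-1}^2$ for $n\ge2$. This gives
$$e_n+\|y_n-z\|^2\le e_{n-1}+\|y_{n-1}-z\|^2+2h_n\tau_n(F(z)-F^*). \tag{3.11}$$
With $z=a^*$ we get $e_n+\|y_n-a^*\|^2\le R^2$. Since $a_{n+1}$ is a convex combination of $a_n$ and $y_n$, all iterates lie within distance $R$ of $a^*$. Moreover,
$$F(a_j)-F^*\le G_k:=\frac{R^2}{2h\tau_k^2}\qquad(j>k\ge1). \tag{3.12}$$

Fix $k\ge1$ and $z,z'\in\{a_j:j>k\}$. Define
$$\pi_n(x)=e_{n-1}-e_n+\|y_{n-1}-x\|^2-\|y_n-x\|^2+2h_n\tau_nG_k.$$
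By (3.11) and (3.12), $\pi_n(z)\ge0$ and $\pi_n(z')\ge0$. Since $\sum_{n=1}^k\tau_n=\tau_k^2$, each of the sums $\sum_{n=1}^k\pi_n(z)$ and $\sum_{n=1}^k\pi_n(z')$ is at most $(4+h_1/h)R^2$. With $w=z-z'$ we have $\pi_n(z)-\pi_n(z')=2\langle y_n-y_{n-1},w\rangle$, and hence
$$\sum_{n=1}^k|\langle y_n-y_{n-1},w\rangle|\le(4+h_1/h)R^2.$$
The identity $y_n-y_{n-1}=\tau_nd_{n+1}-(\tau_{n-1}-1)d_n$ gives
$$\tau_n|\langle d_{n+1},w\rangle|-(\tau_{n-1}-1)|\langle d_n,w\rangle|\le|\langle y_n-y_{n-1},w\rangle|.$$
Summing, we obtain
$$\sum_{n=1}^k|\langle d_{n+1},w\rangle|\le(4+h_1/h)R^2. \tag{3.13}$$

Take a chain of length $N$ and a unit vector $v$. Since $a_0=a_1$, it suffices to consider chains with $s_1\ge1$. Choose signs so that $D_i=\pm(a_{t_i}-a_{s_i})$ satisfies $\langle D_i,v\rangle\ge0$. For $i\ge2$, (3.13) with $k=s_i-1$ and $w=D_i$ gives
$$\sum_{j<i}|\langle D_j,D_i\rangle|\le(4+h_1/h)R^2.$$
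Since $\|D_i\|\le2R$,
$$\Big(\sum_i\langle D_i,v\rangle\Big)^2\le\Big\|\sum_iD_i\Big\|^2\le N(12+2h_1/h)R^2.$$
Lemma 2.1(iii) gives weak convergence, and the limit lies in $\Omega$ by (3.12). □

**Corollary 3.2.** *Assume (A1) and (A2).*

*(i) If $\nabla p$ is $\mathcal L$-Lipschitz, the iterates of Method 1.1 satisfy $V(\{a_n\})^2\le14R^2$. In particular, $J_\varepsilon(\{a_n\},v)\le14R^2\|v\|^2/\varepsilon^2$.*

*(ii) Suppose that Method 3.1 is run with (1.2) and $\mu\le1/3$, and that its stepsizes satisfy $\lambda_1\ge\lambda_2\ge\dots\ge\lambda>0$. Then $\{a_n\}$ converges weakly to a point of $\Omega$, and $V(\{a_n\})^2\le(12+2\lambda_1/\lambda)R^2$.*

*Proof.* In case (i), inequality (3.10) with $h_n=1/\mathcal L$ is [5, Lemma 2.3].

In case (ii), add the inequalities of Lemma 2.2 for the pairs $(b_n,z)$, $(c_n,z)$ and $(c_n,c_n)$. The left sides sum to $4\lambda_n(F(a_{n+1})-F(z))$. The quadratic terms sum to
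$$\|b_n-z\|^2-\|a_{n+1}-z\|^2-3\|a_{n+1}-c_n\|^2-\|c_n-b_n\|^2.$$
By (3.1) and the monotonicity of $\nabla p$, the gradient terms sum to at most
$$(\mu^2+1)\|a_{n+1}-c_n\|^2+\frac{4\mu}{\mu+1}\|c_n-b_n\|^2.$$
Since $\mu\le1/3$, inequality (3.10) holds with $h_n=2\lambda_n$. □

### 3.3. Optimality of the bound

We first realize suitable polygons as proximal trajectories. A related result for smooth curves is due to Durand-Cartagena and Lemenant [9].

**Lemma 3.3.** *Let $\gamma>0$, let $x_0,x_1,\dots$ lie in the closed unit ball, and put $g_k=x_{k-1}-x_k$. Suppose that for each $k\ge1$ there is $\chi_k>0$ with*
$$\langle g_k,z-x_k\rangle\le-\chi_k\qquad\text{for all }z\in\{0\}\cup\{x_j:j>k\}.$$
*Then there is a Lipschitz convex function $q$, minimized at $0$, such that the orbit of $x_0$ under $\operatorname{prox}_{\gamma q}$ visits $x_1,x_2,\dots$ in this order, at even times.*

*Proof.* Note that $0<\|g_k\|\le2$. Choose positive even integers $N_k$ growing so quickly that $\beta_k=1/(\gamma N_k)$ satisfies
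$$8\beta_{k+1}\le\beta_k\min\{\chi_k,\|g_k\|^2\}.$$
Put $\phi_k=\sum_{j>k}\beta_j\|g_j\|^2$. Since $\beta_{j+1}\le\beta_j/2$, we have $\phi_k\le8\beta_{k+1}\le\beta_k\chi_k$ for $k\ge1$. Define
$$L_k(x)=\phi_k+\beta_k\langle g_k,x-x_k\rangle,\qquad q=\sup\{0,L_1,L_2,\dots\}.$$
Then $L_k(0)\le0$. Hence $q$ is Lipschitz and convex, and $q(0)=0=\min q$.

We check that $L_k(x_j)\le\phi_j$ for all $j$ and $k$. For $j>k$, we have $L_k(x_j)\le0$. For $j\in\{k-1,k\}$, equality holds. For $j\le k-2$,
$$L_k(x_j)\le\phi_k+4\beta_k\le\phi_k+\beta_{k-1}\|g_{k-1}\|^2\le\phi_j.$$
Thus $q(x_j)=\phi_j$. By convexity, $q=L_k$ on the segment $[x_{k-1},x_k]$, so $\beta_kg_k$ is a subgradient of $q$ at each of its points. Consequently $\operatorname{prox}_{\gamma q}$ maps $x_{k-1}-\frac i{N_k}g_k$ to $x_{k-1}-\frac{i+1}{N_k}g_k$ for $0\le i<N_k$. □

**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, and let $\gamma>0$ and $\ell,\mu\in(0,1)$. There exist a Lipschitz convex function $q$ with a minimizer, a starting point with $R\le1$, a unit vector $v$ and indices $n_0<n_1<\cdots$ such that Method 3.1, with $p=0$ and $\theta_n\equiv0$, has $\lambda_n\equiv\gamma$ and*
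$$|\langle a_{n_i}-a_{n_{i-1}},v\rangle|\ge\frac1{40\sqrt i}\qquad(i\ge1).$$
*For this one sequence, the left side of (1.3) is at least $\sqrt N/40$ for every $N$, and $J_\varepsilon(\{a_n\},v)\ge\lfloor(40\varepsilon)^{-2}\rfloor$ for every $\varepsilon>0$. The sum on the left of Corollary 3.1(ii) diverges for $r=2$.*

*Proof.* Take orthonormal vectors $v,e_0,e_1,e_2,\dots$, and put
$$\Delta_n=e_n+e_{n+1}+\tfrac12(-1)^{n+1}v\qquad(n\ge1).$$
Let $P:[0,\infty)\to\mathcal H$ be the continuous path with $P(0)=9e_0$ and velocity $\Delta_n$ on $(n-1,n)$.

The $v$-coordinate of $P$ equals $0$ at even integers and $1/2$ at odd integers. For $j\ge1$, its $e_j$-coordinate increases at unit speed on $[j-2,j]\cap[0,\infty)$ and is constant before and after, so it stays in $[0,2]$.

Let $n-1<u\le n$, $u'\ge u$ and $\rho=\min\{1,u'-u\}$. We claim that
$$\begin{gathered}0\le\langle\Delta_n,P(u)\rangle\le\tfrac{17}4,\\ \langle\Delta_n,P(u')-P(u)\rangle\ge\tfrac34\rho,\qquad\langle P(u),P(u')-P(u)\rangle\le9\rho.\end{gathered} \tag{3.14}$$
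Only the coordinates $e_n$, $e_{n+1}$ and $v$ contribute to these products. The first line follows from the ranges of the coordinates, since the $e_n$-coordinate of $P(u)$ is at least $1$ when $n\ge2$, and all contributions are nonnegative when $n=1$. Between $u$ and $u'$, the $e_n$- and $e_{n+1}$-coordinates together increase by at least $\rho$, and each increases by at most $2\rho$. The $v$-coordinate changes by at most $\rho/2$. This gives the second line.

Divide each interval $[n-1,n]$ into $n^2$ equal parts, and let $0=u_0<u_1<\cdots$ be the division points. Write $h_k=u_k-u_{k-1}$ and $P_k=P(u_k)$, so that $\sum h_k^2<2$. If $n-1<u_k\le n$, set
$$\eta_k=\frac{\langle\Delta_n,P_k\rangle+h_k}{\|P_k\|^2},\qquad G_k=\eta_kP_k-\Delta_n.$$
Since $\|P_k\|\ge9$, (3.14) gives $0<\eta_k<1/12$ and
$$\langle G_k,P_j\rangle\le\langle G_k,P_k\rangle=h_k\qquad(j\ge k).$$

Put $\alpha_0=1/9$, $\alpha_k=\alpha_{k-1}(1-h_k\eta_k)$ and $x_k=\alpha_kP_k$. The numbers $\alpha_k$ are positive and strictly decreasing, and $x_{k-1}-x_k=\alpha_{k-1}h_kG_k$. Furthermore,
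$$\langle G_k,-x_k\rangle=-\alpha_kh_k,\qquad\langle G_k,x_j-x_k\rangle\le-(\alpha_k-\alpha_{k+1})h_k\quad(j>k).$$
The first relation also implies $\|x_k\|\le\|x_{k-1}\|$, and $\|x_0\|=1$. So Lemma 3.3 applies.

It remains to bound $\|x_k\|$ from below. Since $\|P_k-P_{k-1}\|^2=\frac94h_k^2$, we have $\langle P_{k-1},P_k\rangle\ge\|P_{k-1}\|\|P_k\|-\frac98h_k^2$. Hence
$$\frac{\|x_k\|}{\|x_{k-1}\|}=\frac{\langle P_{k-1},P_k\rangle-h_k^2}{\|P_{k-1}\|\|P_k\|}\ge1-\frac{h_k^2}4,$$
and $\|x_k\|\ge1-\frac14\sum_jh_j^2\ge\frac12$.

For an integer $i\ge1$, we have $\|P(i)\|^2\le81+\frac14+4(i+1)\le90i$. If $u_k=i$ is odd, then
$$\langle x_k,v\rangle=\frac{\|x_k\|}{2\|P(i)\|}\ge\frac1{40\sqrt i}.$$
If $u_k$ is an even integer, then $\langle x_k,v\rangle=0$.

Take $q$ from Lemma 3.3 and $a_0=a_1=x_0$. With $p=0$, the test (3.1) always accepts $\gamma$, and $a_{n+1}=\operatorname{prox}_{\gamma q}(\operatorname{prox}_{\gamma q}(a_n))$. So $\{a_n\}$ visits every $x_k$ in order. Let $n_i$ be the time at which it visits the point $x_k$ with $u_k=i$. □

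## 4. Application to Data Classification

In the extreme learning machine considered in [13], the hidden layer maps an input $x$ to a feature vector $\eta(x)\in\mathbb R^L$. The output weights minimize
$$\|H\beta-B\|_2^2+\tau\|\beta\|_1, \tag{4.1}$$
where $H$ is the hidden layer matrix, $B$ is the target vector and $\tau>0$. This problem satisfies (A1)–(A3).

Let $\beta_n$ be the weights at iteration $n$, and fix a margin $\varepsilon>0$. Give $x$ the label $+1$ at time $n$ if $\langle\beta_n,\eta(x)\rangle\ge\varepsilon$, and the label $-1$ if $\langle\beta_n,\eta(x)\rangle\le-\varepsilon$. Otherwise leave it unlabelled. A *reversal* is a change of sign in the resulting list of labels.

**Corollary 4.1.** *Let (4.1) be solved by Method 3.1 under (A4). For every input $x$, the number of reversals during the entire run is at most*
$$\frac{C^2R^2\|\eta(x)\|^2}{4\varepsilon^2}.$$
*For Method 1.1, the same bound holds with $C^2=14$.*

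*Proof.* Successive reversals form a chain of $2\varepsilon$-jumps in the direction $\eta(x)$. Apply Corollary 3.1(i) or Corollary 3.2(i). □

The input need not belong to the training set, and the data need not be separable. The data and the network enter the bound only through $R$ and $\|\eta(x)\|$.

## 5. Discussion

Theorem 3.1 contains [13, Theorem 3.1]. The removal of the lower bound on the stepsizes and the wider range of inertia rest on known techniques [1, 2, 6]. The main additions are the dimension-free inequality (1.3), its counterpart for FISTA, and the example showing that its order is optimal. As in Lépingle's inequality for martingales [16], the $r$-variation is finite for every $r>2$ and can be infinite for $r=2$.

The bound limits how often the iterates fluctuate, but not when. No rate in terms of $n$ is possible, because the integers $N_k$ in Lemma 3.3 can be taken arbitrarily large.

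In $\mathbb R^d$, Corollary 3.1(iii) is linear in the dimension. For a fixed dimension, very small $\varepsilon$ and methods without inertia, the finite length results [7, 11, 17] give the better order $1/\varepsilon$. We do not claim that the threshold in (A4) or the numerical constants are optimal, and Theorem 3.3 does not provide a lower bound for FISTA.

## 6. Conclusions

Under (A1)–(A4), the IDFB iterates converge weakly to a minimizer and make $O(R^2/\varepsilon^2)$ jumps of size $\varepsilon$ along any unit vector, uniformly over problems, stepsizes and dimensions. This order is attained in infinite dimensions without inertia. The same upper bound holds for FISTA with a Lipschitz gradient and the standard constant stepsize. Whether the order $\varepsilon^{-2}$ is also optimal for FISTA is left open.

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Analysis, 9 (2001), 3–11.

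[2] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms. SIAM Journal on Optimization, 28 (2018), 849–874.

[3] J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory and Dynamical Systems, 35 (2015), 1009–1027.

[4] H.H. Bauschke, T.T. Tung, FISTA converges only weakly. arXiv:2612.10287 (2026).

[5] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2 (2009), 183–202.

[6] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches. Optimization Methods and Software, 31 (2016), 1209–1238.

[7] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences. Journal of Convex Analysis, 29 (2022).

[8] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025).

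[9] E. Durand-Cartagena, A. Lemenant, Self-contracted curves are gradient flows of convex functions. Proceedings of the American Mathematical Society, 147 (2019), 2517–2531.

[10] O. Güler, On the convergence of the proximal point algorithm for convex minimization. SIAM Journal on Control and Optimization, 29 (1991), 403–419.

[11] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow. Journal of Machine Learning Research, 22 (2021).

[12] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025).

[13] S. Kesornprom, P. Cholamjiak, A double proximal gradient method with new linesearch for solving convex minimization problem with application to data classification. Results in Nonlinear Analysis, 5 (2022), 412–422.

[14] U. Kohlenbach, A uniform quantitative form of sequential weak compactness and Baillon's nonlinear ergodic theorem. Communications in Contemporary Mathematics, 14 (2012), 1250006.

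[15] U. Kohlenbach, L. Leuştean, A. Nicolae, Quantitative results on Fejér monotone sequences. Communications in Contemporary Mathematics, 20 (2018), 1750015.

[16] D. Lépingle, La variation d'ordre $p$ des semi-martingales. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 36 (1976), 295–316.

[17] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions. Geometriae Dedicata, 38 (1991), 211–227.

[18] A.B.J. Novikoff, On convergence proofs on perceptrons. Proceedings of the Symposium on the Mathematical Theory of Automata, 12 (1962), 615–622.

[19] N. Pischke, Generalized Fejér monotone sequences and their finitary content. arXiv:2312.01852 (2023).

[20] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM Journal on Optimization, 27 (2017), 2153–2181.
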